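\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\Sip}{\operatorname{Sip}}
\newcommand{\sample}{\operatorname{SAMPLE}}
\newcommand{\qsample}{\operatorname{QSAMPLE}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PH}{\mathbf{PH}}
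\newcommand{\BQP}{\mathbf{BQP}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Making Things Up Beyond the Polynomial Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an efficient algorithm can make up labelled examples $(x,f(x))$ with $x$ uniformly random. How hard can $f$ be? If the algorithm is classical, then $f$ can be predicted within the polynomial hierarchy. Our main result is that quantum algorithms obey no such ceiling. \emph{Relative to a random oracle}, there is a boolean function whose examples, and even whose quantum examples, can be generated in quantum polynomial time with exponentially small error, but which no $\BQP^{\PH}$ machine predicts with non-negligible advantage. We also characterize the properties of a randomly shifted oracle for which examples can be made up with few queries. Classically, they are the properties close to a shallow decision tree. Quantumly, they are the properties whose Fourier spectrum is concentrated on low degrees.
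\end{abstract}

\section{Introduction}
Learning theory offers two ways to show that one has mastered a function $f$. In Valiant's PAC model \cite{Val84}, the learner is handed a random input and must supply its label. In the generative model of Kearns et al.\ \cite{KMR94}, it need only produce fresh data that is distributed correctly. For labelled data, this means making up pairs $(x,f(x))$ with $x$ uniform. A predictor yields a generator, and Sweke, Seifert, Hangleiter and Eisert \cite{SSHE21} conjectured that the converse also holds.

Chen \cite{Che26} recently gave a counterexample relative to a one-way permutation $\pi$. The label of $t$ is a hardcore bit of $\pi^{-1}(t)$, and the generator picks the preimage first. This function is hard in a limited sense. The preimage certifies the label, so the function lies in $\NP\cap\mathbf{coNP}$. Some such limit applies to every classical generator, since one can recover a label by approximately counting the coin tosses that produce it.

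A quantum generator has no coin tosses to count. Still, its task looks rigid. The input must be uniform and the label is determined by the input, so there is none of the fluctuation in output probabilities that makes Fourier sampling hard to imitate. This leads to our question.

\begin{framed}\itshape
\noindent How hard can a function be if a quantum computer can make up its examples, and what decides whether it can?
\end{framed}

\subsection{Our Results}
We begin with the second half of the question. Let $C\colon\bits^N\to\bits$ be any property, let $g\in\bits^N$ be a random oracle, and label each $x$ by $C(g+x)$. Predicting a label is then the same as evaluating $C$ on a random input.

\begin{theorem}[Informal, see Theorem~\ref{thm:char}]\label{inf:char}
For constant error, and up to changes in that constant, the number of quantum queries needed to make up examples is proportional to the degree below which the Fourier spectrum of $C$ is concentrated. The number of classical queries is quadratically related to the number needed to predict the label.
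\end{theorem}

For instance, examples for the majority of $N$ oracle bits can be made up with a number of quantum queries independent of $N$, whereas parity requires $\Omega(N)$. Our main result turns this gap into a statement about polynomial time and inputs of polynomial length.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{inf:main}
Relative to a random oracle, there is a boolean function $f$ whose quantum example $\sum_x\ket{x,f(x)}$ can be prepared in polynomial time with exponentially small error, although every $\BQP^{\PH}$ machine has negligible advantage in predicting $f$. Even with quantum examples and a $\PH$ oracle, no efficient learner can output a good hypothesis or a good classical generator.
\end{theorem}

So the gap between generating and learning needs no permutation, and it can exceed every level of the hierarchy. It also survives when one-way functions do not exist.

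\begin{theorem}[Informal, see Theorem~\ref{thm:pnp}]
There is an oracle relative to which $\cP=\NP$, the conjecture of Sweke et al.\ is true for classical generators, and it is false for quantum generators.
\end{theorem}

\paragraph{A comment on generators.} The generators in \cite{Che26} are classical circuits. Ours are classically described quantum circuits, as in the QGEN model of \cite{SSHE21}. Lemma~\ref{lem:ceiling} shows that this change is necessary.

\paragraph{On the oracle.} As in \cite{Che26}, learners, hypotheses and generators may all query the auxiliary oracle. Quantum algorithms query it in superposition. We prove no separation without an oracle.

\subsection{Our Techniques}
Let $P$ be a low-degree $L_2$ approximation of $(-1)^C$. The generator prepares a superposition of the monomials of $P$, evaluates each monomial on $g$ in the phase, and applies a Hadamard transform. This gives amplitudes proportional to $P(g+x)$, which are close to the signs we want. To shorten the inputs, we restrict the shifts to the dual of a BCH code. The mechanism comes from oracle interrogation \cite{vD98} and decoded quantum interferometry \cite{JSW25}.

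For Theorem~\ref{inf:main}, majority is not good enough. Its Fourier tail decays slowly, so the code, and with it the function, would have to change with the desired accuracy. Constant-depth formulas have exponentially small tails, but they define functions inside $\PH$. We use a read-once formula of depth about $\log\log n$, with fan-ins that are only slightly superpolynomial. Its tail is still exponentially small, and being read-once lets us prepare its Fourier spectrum efficiently. The top gate is an OR of many blocks. Using the average-case depth hierarchy theorem \cite{RST15}, we show that planting a satisfied block is unlikely to change the answer to any given $\PH$ query. A quantum algorithm making such queries then fails to notice that the label has changed.

\subsection{Related Work}
\paragraph{Generating without predicting.} The closest work is \cite{Che26}. Kurkin, Molteni and Dunjko \cite{KMD26} classify generative separations according to whether the learner and the generator are quantum. Debris-Alazard, Fallahpour and Stehl\'e \cite{DFS24} generate LWE instances quantumly without knowing their secrets, although those instances do have short witnesses. Our classical lower bound is a sampling version of the theorems of Kahn, Saks and Smyth \cite{KSS11,Smy02} on Rudich's and Tardos' conjectures. We give a direct proof of it.

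\paragraph{Interference and decoding.} Erasing a register by decoding and then applying a Fourier transform goes back to Regev \cite{Reg09}; see also \cite{YZ24,JSW25,RS26}. These algorithms move probability toward solutions of a search or optimization problem. We use the same step to keep all probabilities equal and write a label into the sign.

\paragraph{Quantum computation and the hierarchy.} Aaronson \cite{Aar10} gave a relation problem that is quantumly easy and hard for $\PH$ relative to a random oracle. Its solutions come from Fourier sampling, which does not provide uniform inputs with determined labels. The decision separation of Raz and Tal \cite{RT22} uses an oracle with planted correlations, and its hard function is quantumly easy to predict. Planted correlations also give quantum cryptography in worlds where $\cP=\NP$ \cite{KQST23,KQT25}. The oracle in Theorem~\ref{inf:main} is uniformly random. Our lower bound follows the strategy of Aaronson, Ingram and Kretschmer \cite{AIK22}, who combined the low sensitivity of shallow circuits with the hybrid argument, and who also proved that $\Sigma_{k+1}^p\not\subseteq\BQP^{\Sigma_k^p}$ relative to a random oracle. What we add is that such hardness is compatible with efficient generation.

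\subsection{Outline}
Section~\ref{sec:prelim} collects definitions and the results we cite. Section~\ref{sec:char} proves the characterization, Section~\ref{sec:main} proves the separations, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
Bit strings are added modulo $2$, logarithms are in base $2$, and $[N]=\{1,\dots,N\}$.

\subsection{Learning and Generating}
For $f\colon\bits^L\to\bits$, let $D_f$ be the distribution of $(x,f(x))$ for uniform $x$. The $\sample$ oracle returns a draw from $D_f$, and the $\qsample$ oracle returns
\[
\ket{\psi_f}=2^{-L/2}\sum_x\ket{x,f(x)}.
\]
Measuring a state within Euclidean distance $\epsilon$ of $\ket{\psi_f}$ gives a distribution within total variation (TV) distance $\epsilon$ of $D_f$.

\begin{definition}[Learning and generating]
An algorithm receives examples of an unknown $f$ from a concept class and must succeed with probability $1-\delta$. It \emph{PAC learns} the class if it outputs a circuit that predicts $f(x)$, for uniform $x$, with error at most $\epsilon$. It \emph{PAC generates} the class if it outputs a circuit, the \emph{generator}, whose output is within TV distance $\epsilon$ of $D_f$. It is \emph{efficient} if it runs in time $\poly(L,1/\epsilon,\log(1/\delta))$. We always specify whether generators are classical or quantum.
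\end{definition}

Relative to an oracle $\cO$, a \emph{$\BQP^{\PH}$ machine} is a uniform polynomial-time quantum algorithm with query access to $\cO$ and to a language decided by a fixed $\PH^{\cO}$ machine. We write its output as $A(x)\in\{\pm1\}$. Its \emph{advantage} on $f$ is $\adv(A)=\E[A(x)(-1)^{f(x)}]$, where the expectation is over uniform $x$ and the measurements of $A$.

\subsection{Fourier Analysis and Quantum Queries}
A real- or vector-valued function on $\bits^N$ has an expansion $P=\sum_{S\subseteq[N]}\widehat P(S)\chi_S$, where $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$; see \cite{OD14}. We write $\|P\|_2^2=\E_z\|P(z)\|^2$ and
\[
W^{>k}(P)=\sum_{|S|>k}\|\widehat P(S)\|^2,\qquad
\Inf(P)=\sum_S|S|\,\|\widehat P(S)\|^2=\frac14\sum_{i=1}^N\E_z\|P(z)-P(z^{\oplus i})\|^2,
\]
where $z^{\oplus i}$ is $z$ with bit $i$ flipped.

The amplitudes of a $q$-query quantum algorithm are polynomials of degree at most $q$ in the oracle bits \cite{BBC01}. We also use the hybrid argument.

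\begin{theorem}[\cite{BBBV97}]\label{thm:bbbv}
Run a $q$-query quantum algorithm on a string $u$, and let $\mu_t(j)$ be the squared amplitude on index $j$ in query $t$. Replacing $u$ by $u'$ moves the final state by at most $2\sum_{t=1}^q\big(\sum_{j:u_j\ne u'_j}\mu_t(j)\big)^{1/2}$.
\end{theorem}

\subsection{Small-Depth Circuits}
Classical circuits of bounded depth have AND and OR gates of unbounded fan-in, with negations at the inputs. On an input of length $\poly(n)$, the answer of a $\PH^{\cO}$ machine is a circuit of constant depth and size $2^{\poly(n)}$ in the bits of $\cO$ \cite{FSS84}.

\begin{theorem}[Tal \cite{Tal17}]\label{thm:tal}
There is an absolute constant $c_0$ such that every circuit $C$ of depth $D$ and size $s\geq2$ satisfies $W^{>k}((-1)^C)\le2\cdot2^{-k/(c_0\log s)^{D-1}}$ for all $k$.
\end{theorem}

Call a read-once AND/OR formula \emph{regular} if all its leaves have the same depth, and gates at equal depth have equal type and fan-in.

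\begin{theorem}[Rossman, Servedio and Tan \cite{RST15}]\label{thm:rst}
There is an absolute constant $c_1>0$ for which the following holds. Let $\Sip$ be the Sipser formula of \cite{RST15} with depth $d$ and bottom fan-in $m$. It is a regular formula on $N_0=2^{\Theta(md)}$ variables. If $2\le d\le c_1\sqrt{\log N_0}/\log\log N_0$, then every circuit of depth at most $d-1$ and size at most $2^{N_0^{1/(6(d-1))}}$ agrees with $\Sip$ on at most a $\frac12+N_0^{-\Omega(1/d)}$ fraction of inputs.
\end{theorem}

The fan-ins of $\Sip$ are explicit and computable in time $\poly(m,d)$.\footnote{The top fan-in is $\Theta(2^m)$ and is defined by rounding a real number. Rounding it the wrong way changes the formula on an $O(2^{-m})$ fraction of inputs, which the error term absorbs.}

\section{Fourier Concentration Characterizes What Can Be Made Up}\label{sec:char}

\subsection{Context: The Ceiling for Classical Generators}
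We first record the standard counting argument mentioned in the introduction.

\begin{lemma}\label{lem:ceiling}
Relative to any oracle, there is a deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle that takes a classical generator $G$ and an input $x$, and has the following property. If $G$ is within TV distance $\epsilon$ of $D_f$, it outputs $f(x)$ for all but a $4\epsilon$ fraction of $x$.
\end{lemma}
\begin{proof}
Let $G(x,b)$ be the probability that $G$ outputs $(x,b)$. Approximate $G(x,0)$ and $G(x,1)$ within a factor $\sqrt2$ by Stockmeyer counting \cite{Sto85}, and output the label with the larger estimate. If this label is wrong, then $G(x,1-f(x))\ge G(x,f(x))/2$. Such an $x$ contributes at least
\[
|G(x,f(x))-2^{-L}|+G(x,f(x))/2\ge2^{-L}/2
\]
to the $\ell_1$ distance between $G$ and $D_f$, which is at most $2\epsilon$.
\end{proof}

\subsection{The Characterization}
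Let $g\in\bits^N$ be uniform, and let $f^g\colon\bits^L\to\bits$ depend on $g$ in any way. The \emph{error} of a generator $G$ with query access to $g$ is $\E_g\TV(G^g,D_{f^g})$. In this section we count only queries.

\begin{definition}[Shifted property]
Given $C\colon\bits^N\to\bits$ and $H\in\mathbb F_2^{L\times N}$, the \emph{shifted property} is
\[
f^g(x)=C(g+H^{\mathsf T}x).
\]
We call $H$ \emph{$k$-decodable} if the map $S\mapsto H\one_S$ is injective on sets of size at most $k$.
\end{definition}

Throughout, $F=(-1)^C$. Let $\mathrm Q_\epsilon(C)$ and $\mathrm R_\epsilon(C)$ be the least numbers of queries made by a quantum and by a classical generator with error at most $\epsilon$, when $H$ is the identity. Let $\deg_\epsilon(C)$ be the least $k$ with $W^{>k}(F)\le\epsilon$. Let $\mathrm D_\epsilon(C)$ be the least depth of a decision tree that computes $C$ on all but an $\epsilon$ fraction of inputs.

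\begin{theorem}\label{thm:char}
For every $C$ and every $\epsilon>0$,
\[
\frac\epsilon4\deg_{9\epsilon}(C)\le\mathrm Q_\epsilon(C)\le\deg_{\epsilon^2}(C),
\qquad
\sqrt{\epsilon\,\mathrm D_{14\epsilon}(C)}\le\mathrm R_\epsilon(C)\le\mathrm D_\epsilon(C).
\]
The same bounds hold for every $H$ that is $\deg_{\epsilon^2}(C)$-decodable.
\end{theorem}

The proof comes after three lemmas. The first gives the generator, which produces quantum examples.

\begin{lemma}\label{lem:gen}
If $H$ is $k$-decodable, then $k$ queries suffice to prepare a state $\ket{\Psi_g}$ with
\[
\E_g\big\|\ket{\Psi_g}-\ket{\psi_{f^g}}\big\|^2\le W^{>k}(F).
\]
\end{lemma}
\begin{proof}
Draw $S$ with probability $\widehat F(S)^2$ and keep its $k$ smallest elements, or all of them if there are fewer. Let $\pi$ be the distribution of the result, and put
\begin{equation}\label{eq:P}
P=\sum_{|S|\le k}\operatorname{sgn}(\widehat F(S))\sqrt{\pi(S)}\,\chi_S,
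\end{equation}
with $\operatorname{sgn}(0)=1$. Then $\|P\|_2=1$. Since $\pi(S)\ge\widehat F(S)^2$ for $|S|\le k$, we have $\E[PF]\ge1-W^{>k}(F)$, and so $\|P-F\|_2^2\le2W^{>k}(F)$.

Put a control qubit in the state $\ket+$. Conditioned on its being $1$, do the following.
\begin{enumerate}
\item Prepare $\sum_S\widehat P(S)\ket S$.
\item Use $k$ queries to multiply $\ket S$ by $\chi_S(g)$.
\item Write $H\one_S$ into an $L$-qubit register and use it to erase $S$. This is possible because $H$ is $k$-decodable.
\end{enumerate}
Finally, apply Hadamard gates to the $L$-qubit register and to the control. As $(-1)^{\langle x,H\one_S\rangle}=\chi_S(H^{\mathsf T}x)$, the result is
\[
\ket{\Psi_g}=2^{-L/2}\sum_x\ket x\left(\frac{1+P(g+H^{\mathsf T}x)}2\ket0+\frac{1-P(g+H^{\mathsf T}x)}2\ket1\right).
\]
The same expression with $F$ in place of $P$ is $\ket{\psi_{f^g}}$. For each $x$, the string $g+H^{\mathsf T}x$ is uniform. The expected squared distance is therefore $\frac12\|P-F\|_2^2$.
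\end{proof}

The two lower bounds apply to arbitrary families $f^g$, whether or not they are shifted properties.

\begin{lemma}\label{lem:qlower}
Let $F_x(g)=(-1)^{f^g(x)}$. If a $q$-query quantum generator has error at most $\epsilon$, then for all $k\ge0$,
\[
\E_xW^{>k}(F_x)\le8\epsilon+\frac{4q}{k+1}.
\]
\end{lemma}
\begin{proof}
Write the state before the final measurement as $2^{-L/2}\sum_{x,b}\ket{x,b}\otimes v_{x,b}(g)$. Each $v_{x,b}$ is a vector-valued polynomial of degree at most $q$, and $\E_x\sum_b\|v_{x,b}(g)\|^2=1$. Put $a_{x,b}(g)=\|v_{x,b}(g)\|$ and $P_x=a_{x,0}-a_{x,1}$.

For $a\ge0$ and $\iota\in\bits$ we have $(a-\iota)^2\le|a^2-\iota|$. Hence
\[
\E_x\|P_x-F_x\|_2^2\le2\,\E_{x,g}\sum_b\big|a_{x,b}(g)^2-\one[f^g(x)=b]\big|\le4\epsilon.
\]
The norm is $1$-Lipschitz, so $\Inf(a_{x,b})\le\Inf(v_{x,b})\le q\|v_{x,b}\|_2^2$. This gives $\E_x\Inf(P_x)\le2q$. Now average the inequality
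\[
W^{>k}(F_x)\le2\|P_x-F_x\|_2^2+\frac{2\Inf(P_x)}{k+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clower}
If a $q$-query classical generator has error at most $\epsilon$, then a randomized algorithm given $x$ predicts $f^g(x)$ with at most $q^2/\epsilon$ queries and error at most $14\epsilon$, for uniform $x$ and $g$.
\end{lemma}
\begin{proof}
Fix $x$, and call $f^g(x)$ the label of $g$. The generator is a distribution over decision trees, so
\[
p_b(g):=2^L\Pr[G^g=(x,b)]=\sum_\rho\lambda_b(\rho)\one[g\in\rho],
\]
where $\lambda_b\ge0$ and $\rho$ ranges over subcubes that fix at most $q$ coordinates. Let $\tau$ be the subcube defined by the predictor's queries so far. For $g$ uniform in $\tau$, set
\[
\alpha_b=\Pr[f^g(x)=b],\qquad m_b=\E\,p_b(g),\qquad e_b=\E\big|p_b(g)-\one[f^g(x)=b]\big|.
\]
If $m_b>0$, a \emph{random $b$-cube} equals $\rho$ with probability $\lambda_b(\rho)\Pr[g\in\rho\mid\tau]/m_b$. Let $\Delta$ be the probability that an independent random $0$-cube and $1$-cube fix no common unqueried coordinate. If $m_0m_1=0$, set $\Delta=1$. We claim that
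\begin{equation}\label{eq:commute}
\alpha_0\alpha_1\le3(e_0+e_1)+m_0(1-\Delta).
\end{equation}

Suppose first that $m_0m_1>0$. Take $g$ uniform in $\tau$ and overwrite it with the values fixed by a random $b$-cube. The result has density $p_b/m_b$ on $\tau$. Let $\phi(g)$ be the probability that overwriting $g$ with a random $1$-cube gives label $0$, so that $\E\phi\le e_1/m_1$. Overwriting first with a $0$-cube and then with a $1$-cube gives label $0$ with probability
\[
\frac{\E[p_0\phi]}{m_0}\le\frac{\E\phi+\E\max(p_0-1,0)}{m_0}\le\frac{e_1/m_1+e_0}{m_0}.
\]
By symmetry, the opposite order gives label $1$ with probability at most $(e_0/m_0+e_1)/m_1$. If the cubes share no unqueried coordinate, both orders give the same string, so one of these two events occurs. Thus
\[
m_0m_1\Delta\le(1+m_1)e_0+(1+m_0)e_1,
\]
which also holds when $m_0m_1=0$. Put $\bar m_b=\min(m_b,1)$. Dividing by $\max(m_0,1)\max(m_1,1)$ gives $\bar m_0\bar m_1\Delta\le2(e_0+e_1)$. Also $\alpha_b\le\bar m_b+e_b$, so $\alpha_0\alpha_1\le\bar m_0\bar m_1+e_0+e_1$. These two bounds give \eqref{eq:commute}.

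In each round, the predictor draws a random $1$-cube and queries its coordinates, or does nothing if $m_1=0$. Let $u_\tau(\rho)$ be the number of unqueried coordinates fixed by $\rho$, and consider
\[
\Phi(\tau)=\sum_\rho\lambda_0(\rho)\Pr[g\in\rho\mid\tau]\,u_\tau(\rho)\ge0.
\]
Once the cube is drawn, the new value of $u_\tau(\rho)$ is determined, and $\Pr[g\in\rho\mid\tau]$ is unchanged in expectation over the answers. So a round lowers $\Phi$ by at least $m_0(1-\Delta)$ in expectation. Initially $\E_x\Phi\le q$.

Let $T=\lfloor q/\epsilon\rfloor+1$. The predictor stops after a uniformly random number of rounds in $\{0,\dots,T-1\}$ and outputs the likelier label. It makes at most $q^2/\epsilon$ queries. Averaging over $x$ and the final $\tau$, we have $\E[m_0(1-\Delta)]\le q/T\le\epsilon$ and $\E[e_0+e_1]\le2\epsilon$. By \eqref{eq:commute}, its error is $\E\min(\alpha_0,\alpha_1)\le2\,\E[\alpha_0\alpha_1]\le14\epsilon$.
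\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The quantum upper bound follows by measuring the state of Lemma~\ref{lem:gen} and applying Jensen's inequality. A shift changes only the signs of Fourier coefficients, so Lemma~\ref{lem:qlower} with $k=\lfloor4q/\epsilon\rfloor$ gives $W^{>k}(F)\le9\epsilon$. This is the quantum lower bound.

For the classical upper bound, draw $x$ and run the decision tree on $g+H^{\mathsf T}x$. For the lower bound, fix the best $x$ and the best coins in Lemma~\ref{lem:clower}. What remains is a decision tree for $C$.
\end{proof}

\begin{remark}
Every halfspace has $W^{>k}=O(k^{-1/2})$ \cite[Chapter 5]{OD14}, and hence $\mathrm Q_\epsilon=O(\epsilon^{-4})$ for all $N$. Parity has $\mathrm Q_{1/10}\ge N/40$. Note also that the lower bound concerns classical outputs, while the upper bound prepares $\ket{\psi_f}$. Up to the loss in $\epsilon$, making up quantum examples of a shifted property therefore takes no more quantum queries than making up classical ones.
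\end{remark}

\section{A Generatable Function Outside the Polynomial Hierarchy}\label{sec:main}
We now choose a property $C$ and a matrix $H$ for which the generator of Lemma~\ref{lem:gen} runs in polynomial time and the labels are hard for $\BQP^{\PH}$.

\subsection{Shifted Sipser Tribes}
Let $n$ be large, and set
\[
d=\lfloor\log\log n\rfloor,\qquad m=\lfloor n^{1/(2d+4)}\rfloor,\qquad k=n^2.
\]
Since $m$ eventually exceeds every power of $\log n$, quantities of size $2^{-\Omega(m)}$ are negligible and summable over $n$. Let $\Sip$ be the formula of Theorem~\ref{thm:rst} with these parameters, and let $w$ be an integer within $1$ of $2^m\ln2$. Define
\[
C(z)=\bigvee_{y=1}^w\ \bigwedge_{i=1}^m\Sip(z_{y,i}),
\]
where the $z_{y,i}$ are disjoint strings of $N_0$ bits. We call $(z_{y,1},\dots,z_{y,m})$ a \emph{block}, and say that it is \emph{satisfied} if its AND equals $1$. The formula $C$ is regular, has depth $d+2$, and has $N=2^{O(md)}<2^n$ variables. As $O(md)^{d+1}\le n^{1/2+o(1)}$, Theorem~\ref{thm:tal} gives
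\begin{equation}\label{eq:tail}
W^{>k}(F)\le2^{-5n}.
\end{equation}

Identify each $i\in[N]$ with a nonzero element $\xi_i\in\mathbb F_{2^n}$ through its binary expansion. Let $H$ be the binary BCH parity-check matrix whose $i$th column is $(\xi_i,\xi_i^3,\dots,\xi_i^{2k-1})$. It has $L=kn=n^3$ rows and is $k$-decodable. For $|S|\le k$, one can pass between the list of elements of $S$ and the syndrome $H\one_S$, in both directions, in time $\poly(n,k)$ \cite{DORS08}. The root finding in the decoder can be done deterministically in characteristic $2$ \cite{Ber70}.

\begin{definition}[The concept]
Given an oracle $\cO\colon\bits^*\to\bits$, let $g_n\in\bits^N$ list its values on the first $N$ strings of length $n$. Define $f_n\colon\bits^{n^3}\to\bits$ by
\[
f_n(x)=C(g_n+H^{\mathsf T}x).
\]
For the finitely many $n$ too small for the construction, put $f_n=0$. The class $\mathcal C_{\cO}$ has the single concept $f_n$ at length $n^3$.
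\end{definition}

\begin{theorem}\label{thm:main}
With probability $1$ over a uniformly random oracle $\cO$, the following hold.
\begin{enumerate}
\item A uniform $\poly(n)$-size quantum circuit with queries to $\cO$ prepares $\ket{\psi_{f_n}}$ within distance $2^{-n}$ for all large $n$. The class $\mathcal C_{\cO}$ can be efficiently PAC generated with quantum generators, using no examples.
\item Every $\BQP^{\PH}$ machine $A$ has $|\adv(A)|\le2^{-n^{\Omega(1/\log\log n)}}$ on $f_n$ for all large $n$.
\item No $\BQP^{\PH}$ machine, even with $\qsample$ access, efficiently PAC learns $\mathcal C_{\cO}$ or PAC generates it with classical generators.
\end{enumerate}
\end{theorem}

We prove the theorem after establishing one lemma for generation and two for hardness.

\subsection{Efficient Generation}
Steps 2 and 3 of the generator are efficient by the choice of $H$. It remains to implement Step 1, although $C$ has superpolynomially many variables.

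\begin{lemma}\label{lem:spectrum}
For $P$ as in \eqref{eq:P}, a uniform $\poly(n)$-size quantum circuit prepares $\sum_S\widehat P(S)\ket S$ within distance $2^{-3n}$.
\end{lemma}
\begin{proof}
Number the variables from left to right. Encode $S$ as an increasing list, padded to length $k$ with the value $N+1$. This takes at most $kn$ bits. For $S_0\subseteq[t]$ with $|S_0|\le k$, put
\[
\omega(t,S_0)=\sum_{S:\,S\cap[t]=S_0}\widehat F(S)^2=\E\big[F(z)F(z')\chi_{S_0}(z+z')\big],
\]
where $z$ and $z'$ are uniform, independent on $[t]$, and equal elsewhere. This is the identity behind the Kushilevitz--Mansour algorithm \cite{KM93}. If $|S_0|<k$, then $\omega(t,S_0)$ is the probability under $\pi$ that the list starts with $S_0$ and its next entry exceeds $t$. Hence the probability of any prefix of the encoding is zero, such a number, or a difference of two such numbers.

We can compute $\omega(t,S_0)$ within $2^{-b}$ in time $\poly(n,b)$. For each subformula $v$, define a signed measure on $\bits^2$ by
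\[
\nu_v(\sigma,\sigma')=\E\Big[\one[v(z)=\sigma,\ v(z')=\sigma']\prod_{i\in S_0\text{ below }v}(-1)^{z_i+z'_i}\Big].
\]
It has $\ell_1$ norm at most $1$, and the measure at the root determines $\omega(t,S_0)$. The children of a gate use disjoint variables. So $\nu_v$ is the convolution of their measures under coordinatewise AND or OR, according to the type of the gate.

At each depth, all but at most $k+1$ subformulas avoid $S_0$ and lie entirely inside or entirely outside $[t]$. By regularity, these have just two possible measures. With repeated squaring, we therefore need only $\poly(n)$ convolutions. Convolution is bilinear and submultiplicative in $\ell_1$ norm, and the computation unrolls into a binary tree with $N$ leaves. A rounding error of $\zeta$ per operation thus gives total error at most $(1+\zeta)^{2N}-1$. So $O(n+b)$ bits of precision suffice. The same recursion with one copy of $z$ computes $\widehat F(S)=\E[F\chi_S]$.

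Now prepare $\sum_S\sqrt{\pi(S)}\ket S$ one qubit at a time, rotating by the conditional probability of the next bit \cite{GR02}. Then apply the sign of the computed value of $\widehat F(S)$. A conditional probability is accurate to $O(2^{-b/2})$ unless its prefix has probability below $2^{-b/2}$, so the first stage has error $2^{O(kn)-\Omega(b)}$. A computed sign can differ from $\operatorname{sgn}(\widehat F(S))$ only if $|\widehat F(S)|\le2^{-b}$. We have $\pi(S)=\widehat F(S)^2$ when $|S|<k$, and the sets of size $k$ have total mass $W^{>k-1}(F)\le2^{-n^{3/2-o(1)}}$ by Theorem~\ref{thm:tal}. So the sets with an incorrect sign have mass at most $2^{kn-2b}+2^{-n^{3/2-o(1)}}$. Taking $b$ to be a large multiple of $kn$ completes the proof.
\end{proof}

\subsection{Hardness of Prediction}
Fix an integer $a\ge1$, and call a circuit \emph{shallow} if it has depth at most $a$ and size at most $2^{n^a}$. For large $n$, Theorem~\ref{thm:rst} applies to every shallow circuit $c$ and to its negation. It gives $|\Pr[c=\Sip]-\frac12|\le\gamma$, where $\gamma=2^{-\Omega(m)}$. Taking $c$ constant shows that $|\Pr[\Sip=1]-\frac12|\le\gamma$. Combining the two bounds gives $|2\Pr[c=\Sip=1]-\Pr[c=1]|\le2\gamma$, and so
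\begin{equation}\label{eq:conditioning}
\big|\Pr[c=1\mid\Sip=1]-\Pr[c=1]\big|=O(\gamma).
\end{equation}
A uniform block is satisfied with probability $\beta=2^{-m}(1\pm O(m\gamma))$. Therefore
\begin{equation}\label{eq:balanced}
\beta w=O(1),\qquad\Pr[C=0]=(1-\beta)^w=\tfrac12\pm2^{-\Omega(m)}.
\end{equation}

\begin{definition}[Planting]
Given $z$, choose $T\subseteq[w]$ by including each index independently with probability $\beta$. Obtain $z^+$ by redrawing each block in $T$ uniformly among the satisfied blocks. Obtain $z^\circ$ by instead redrawing each block in $T$ uniformly among all blocks.
\end{definition}

Fix a list of at most $2^{n^a}$ shallow circuits $c_j$. An \emph{observer} is a quantum algorithm that makes at most $n^a$ queries to the string $(c_j(z))_j$ and outputs $\pm1$. We write $\bar A(z)$ for its expected output.

\begin{lemma}\label{lem:plant}
For all $z$ outside a set of measure $2^{-n}$, every observer satisfies
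\[
\E_{z^+}|\bar A(z^+)-\bar A(z)|\le2^{-\Omega(m)}.
\]
\end{lemma}
\begin{proof}
We first compare $z$ with $z^\circ$, using Markov's polynomial inequality on the noise operator as in \cite{FHKL16}. View a circuit $c$ from the list as $\pm1$-valued. Let $c^{(r)}$ be the part of its Fourier expansion on sets that meet exactly $r$ blocks, and put
\[
\varphi_z(\theta)=\sum_{r=0}^w\theta^rc^{(r)}(z).
\]
This is the expected value of $c$ after each block of $z$ is redrawn uniformly with probability $1-\theta$. In particular, $|\varphi_z|\le1$ on $[0,1]$.

Let $K=n^{a^2+1}$. For large $n$, Theorem~\ref{thm:tal} gives $W^{>K}(c)\le2^{-n^a-2n}$. By Cauchy--Schwarz,
\[
\Pr_z\Big[\sum_{r>K}|c^{(r)}(z)|>\beta\Big]\le\frac{w\,W^{>K}(c)}{\beta^2}\le2^{-n^a-n}.
\]
Discard every $z$ for which this event occurs for some circuit in the list. The discarded set has measure at most $2^{-n}$.

For any remaining $z$, the function $\varphi_z$ is within $\beta$ on $[0,1]$ of a polynomial of degree $K$. That polynomial is bounded by $2$ on $[0,1]$, so its derivative there is at most $4K^2$ in absolute value. Hence
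\[
2\Pr[c(z^\circ)\ne c(z)]=|\varphi_z(1)-\varphi_z(1-\beta)|\le(4K^2+2)\beta.
\]

Next we compare $z^\circ$ with $z^+$. For fixed $z$ and $T$, one passes from the first to the second by conditioning $m|T|$ independent inputs of $\Sip$ to have value $1$. Do this one input at a time. With the other inputs fixed, the test ``$c$ differs from $c(z)$'' is a shallow circuit. By \eqref{eq:conditioning}, each step changes its acceptance probability by $O(\gamma)$. Since $\E|T|=O(1)$, every circuit in the list satisfies
\[
\Pr_{z^+}[c_j(z^+)\ne c_j(z)]\le\eta:=(2K^2+1)\beta+O(m\gamma)=2^{-\Omega(m)}.
\]

The query weights $\mu_t(j)$ of an observer running on $z$ do not depend on $z^+$. By Theorem~\ref{thm:bbbv} and Jensen's inequality, its final state moves by at most $2n^a\sqrt\eta$ in expectation. Its expected output moves by at most twice as much.
\end{proof}

\begin{lemma}\label{lem:hard}
Every observer satisfies $|\E_z[\bar A(z)F(z)]|\le2^{-\Omega(m)}$.
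\end{lemma}
\begin{proof}
Draw $z$ uniformly from $C^{-1}(0)$, so that its blocks are independent and unsatisfied. Then $z^+$ is exactly uniform, and $C(z^+)=1$ if and only if $T\ne\emptyset$. In particular, $F(z^+)$ is independent of $z$. By \eqref{eq:balanced}, $z$ lies in the exceptional set of Lemma~\ref{lem:plant} with probability at most $3\cdot2^{-n}$. Hence
\[
\E[\bar A(z^+)F(z^+)]=\E[\bar A(z)]\,\E[F(z^+)]\pm2^{-\Omega(m)}.
\]
Finally, $|\E F(z^+)|\le2^{-\Omega(m)}$ by \eqref{eq:balanced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Let $\mathrm{err}_n$ be the distance between the output of the implemented generator and $\ket{\psi_{f_n}}$. Lemmas~\ref{lem:gen} and~\ref{lem:spectrum}, together with \eqref{eq:tail}, give $\E_{\cO}[\mathrm{err}_n^2]\le2^{-4n}$. Thus $\mathrm{err}_n>2^{-n}$ with probability at most $2^{-2n}$. By the Borel--Cantelli lemma, this almost surely happens for only finitely many $n$. For those $n$, and whenever $\epsilon<2^{-n}$, we can read all of $g_n$ and evaluate $f_n$ directly in time $2^{O(n)}$. So every accuracy $\epsilon$ is achieved in time $\poly(n,1/\epsilon)$.

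\emph{Part 2.} Let $B$ be any $\BQP^{\PH}$ machine. Fix $x$ and all oracle bits outside $g_n$. The string $z=g_n+H^{\mathsf T}x$ is uniform. For a suitable constant $a$, each answer that $B$ can request is a shallow circuit in $z$, so $B$ is an observer. Averaging Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:mean}
|\E_{\cO}\adv(B)|\le2^{-\Omega(m)}.
\end{equation}

To pass to individual oracles, we let the predictor test itself on a made-up example. Given $A$, define $B$ as follows. On input $x$, it generates a pair $(x',b')$, runs $A$ independently on $x$ and on $x'$, and outputs $A(x)A(x')(-1)^{b'}$. For each oracle,
\[
|\adv(B)-\adv(A)^2|\le2\,\mathrm{err}_n.
\]
So \eqref{eq:mean} gives $\E_{\cO}[\adv(A)^2]\le2^{-\kappa m}$ for a constant $\kappa>0$ and all large $n$. The probability that $|\adv(A)|>2^{-\kappa m/4}$ is then at most $2^{-\kappa m/2}$, which is summable. The claim follows from the Borel--Cantelli lemma, since there are countably many machines.

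\emph{Part 3.} Fix an oracle satisfying the first two parts, and take $\epsilon=1/10$ and $\delta=1/100$. Replace the learner's examples by made-up ones. This changes its output distribution by at most $\poly(n)2^{-n}$. If the learner outputs a hypothesis, evaluate it on $x$. If it outputs a classical generator, apply Lemma~\ref{lem:ceiling}. In either case we obtain a $\BQP^{\PH}$ machine that predicts $f_n(x)$ with probability at least $0.99\cdot0.6-o(1)$. This contradicts Part 2.
\end{proof}

\begin{remark}
The generator cannot accompany its labels with proofs, even quantum ones. Give an observer a quantum witness, and let $\mathrm{val}(z)$ be its largest acceptance probability over all witnesses. Lemma~\ref{lem:plant} holds for all observers at once, so it applies with the best witness for $z$ built in. The coupling in Lemma~\ref{lem:hard}, conditioned on $T\ne\emptyset$, then gives
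\[
\E[\mathrm{val}\mid C=1]\ge\E[\mathrm{val}\mid C=0]-2^{-\Omega(m)}.
\]
On average over oracles and inputs, a false claim that the label is $0$ is essentially as easy to prove as a true one.
\end{remark}

\subsection{A World Without One-Way Functions}
\begin{theorem}\label{thm:pnp}
There is a classical oracle relative to which the following hold.
\begin{enumerate}
\item $\cP=\NP$.
\item Every boolean concept class that is efficiently PAC generated with classical generators is efficiently PAC learned, by the same type of learner from the same type of examples.
\item Some boolean concept class is efficiently PAC generated with quantum generators, but is not efficiently PAC learned by any quantum learner with $\qsample$ access.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the recursive encoding of $\NP$ from \cite{AIK22}. Let $\cO$ be random, and define a language $\cK$ by induction on length. A string of length $\ell\ge2$ belongs to $\cK$ if it encodes, with padding, a nondeterministic oracle machine and an input that the machine accepts within $\sqrt\ell$ steps, given the oracles $\cO$ and $\cK$. All these queries have length less than $\ell$, so $\cK$ is well defined. Padding gives $\cP=\NP$ relative to $(\cO,\cK)$.

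The hierarchy therefore collapses to $\cP$. Lemma~\ref{lem:ceiling} now converts a classical generator with error $\epsilon/4$ into an efficient hypothesis with error $\epsilon$, which proves the second item.

For the third, fix all bits of $\cO$ outside $g_n$. Bits of $\cK$ at lengths below $n^2$ do not depend on $g_n$. A bit at length $\ell$ is an OR of $2^{O(\ell)}$ ANDs of possibly negated oracle bits, each at length at most $\sqrt\ell$. For a query of length at most $n^b$, unrolling this recursion gives a circuit in $g_n$ of depth $O(1+\log b)$ and size $2^{O(n^b)}$. So every polynomial-time quantum machine with oracles $\cO$ and $\cK$ is an observer, and the proof of Theorem~\ref{thm:main} applies to these machines as well. Hence $\mathcal C_{\cO}$ has the required properties with probability $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Relative to a random oracle, classical generation with few queries implies prediction with few queries. For shifted properties, quantum generation requires only Fourier concentration, and this leaves room for labels beyond the polynomial hierarchy. We end with three questions.

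\paragraph{Removing the oracle.} Does a standard unrelativized assumption give a function that is hard on average for $\PH$ and whose examples can be made up? One candidate is our construction with a cryptographic hash function in place of $g_n$.

\paragraph{Stronger hardness.} Our bound on the advantage is negligible but not exponentially small, and it concerns uniform machines. Can the advantage and the generation error both be exponentially small relative to a random oracle, even for predictors with oracle-dependent advice?

\paragraph{Dependence on the error.} The quantum bounds in Theorem~\ref{thm:char} use different error parameters. For majority, with $N$ large, they place $\mathrm Q_\epsilon$ between orders $\epsilon^{-1}$ and $\epsilon^{-4}$. We do not know the right exponent.

\end{document}
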